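# Limits of Fourier methods for stable laws near the normal

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimators and model selection tests based on a weighted $L^2$ distance between characteristic functions (CFs) are often recommended for stable laws. We determine how much the choice of weight can achieve when the law is symmetric, its scale is unknown and its index $\alpha$ tends to 2. Over all nonnegative weights, the least asymptotic variance of the minimum integrated squared error estimator of $\alpha$ is asymptotic to $2^{7/3}(2-\alpha)^{2/3}$, and an explicit weight attains this value. Hence even the best efficiency tends to zero. For the choice between centred normal and centred $\alpha$-stable models, the CF version of Vuong's test succeeds, with a suitable weight, if $2-\alpha$ tends to zero more slowly than $n^{-3/4}$. If $2-\alpha=o(n^{-3/4})$, it is asymptotically no better than guessing, for every weight in a class restricted only at high frequencies.

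**Keywords** Empirical characteristic function · Model selection · Stable distribution · Lower bound · Logarithmic energy

## 1 Introduction

This paper asks how far the choice of weight can improve the methods of Jiménez-Gamero et al. (2016) for stable laws, one of the cases that motivate them. Given a sample with empirical characteristic function (ECF) $c_n$, those authors fit each candidate model by minimizing

$$D_W^2(c_n,c)=\int|c_n(t)-c(t)|^2\,\mathrm dW(t)\tag{1}$$

over its characteristic functions (CFs) $c$. This gives the minimum integrated squared error (ISE) estimator of Paulson et al. (1975) and Heathcote (1977). The minima are then compared in the manner of Vuong (1989). They study fixed weights and fixed alternatives, choose $W$ in their examples for ease of computation, and leave open how the approach compares with likelihood methods when both apply.

We study symmetric stable laws of index $\alpha=2-\Delta$ as $\Delta\to0$, and obtain two sharp answers.

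- **Estimation.** With the scale unknown, the least asymptotic variance of the ISE estimator of $\alpha$, over all nonnegative weights, is asymptotic to $2^{7/3}\Delta^{2/3}$. A fixed weight gives a variance of order 1, and the information bound is of order $\Delta\log(1/\Delta)$.
- **Model selection.** With the centre known, and under a condition on the weight at high frequencies, the best rate at which the tests separate normal from stable laws is $\Delta=n^{-3/4}$. In contrast, a rule based on the largest observation works as soon as $n\Delta/\log n\to\infty$.

The choice of frequencies for stable laws has been discussed since Press (1972) and Koutrouvelis (1980). Besbeas and Morgan (2008) and Kakinaka and Umeno (2020) give practical rules, and Lember and Krutto (2020) prove deviation bounds for a two-point rule. Matsui and Takemura (2008) derive the asymptotic covariance of an equivariant ISE estimator for a given weight. The Fisher information near $\alpha=2$ was found by Nagaev and Shkol'nik (1988) and Matsui (2005). Feuerverger and McDunnough (1981) showed that ECF procedures can have efficiency arbitrarily close to one, but their quadratic forms couple different frequencies and are not of the form (1).

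On the testing side, Brück et al. (2023) construct model selection tests for general kernel distances with standard normal null limits. Ebner and Henze (2021) and Meintanis et al. (2022) compute Bahadur efficiencies of ECF tests for particular weights. Takemura et al. (2006) derive the locally best invariant test of normality against stable laws and observe that it acts as an outlier test. To our knowledge, no lower bound valid across weights, beyond those that hold for all procedures, was available for either of our problems.

Both lower bounds come from one monotonicity property. The stable alternative and a positive excess kurtosis both make $-t^{-2}\log c(t)$ decrease, so a nonnegative weight cannot respond to the first while ignoring the second. That ECF statistics reduce to moment statistics at low frequencies is well known (Murota and Takeuchi 1981; Henze 1997). We show that the resulting noise cannot be removed by any choice of weight, and we compute its cost.

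Section 2 treats estimation and Sect. 3 treats model selection. Section 4 shows that negative coefficients break the variance bound. Section 5 concludes, and Sect. 6 contains the proofs.

We use the following notation. The law with CF $e^{-|t|^\alpha}$ is $P_\alpha$ and its density is $f_\alpha$, so $P_2=N(0,2)$. Since the integrand in (1) is even, a *weight* is a finite nonnegative measure on $(0,\infty)$ with at least two support points. Its *dilation by* $\lambda$ is its image under $t\mapsto\lambda t$. The norm and inner product of $L^2(W)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Minimum ISE estimators of the index

Consider the model $\exp(\mathrm i\mu t-|\sigma t|^\alpha)$, with $1<\alpha<2$ and all three parameters unknown. Let $V(\alpha,W)$ be the asymptotic variance of the ISE estimator of $\alpha$, that is, the corresponding entry of the sandwich matrix in Theorem 2 of Jiménez-Gamero et al. (2016). A change of $\mu$ has no effect on it and a change of $\sigma$ amounts to dilating $W$, so we take $(\mu,\sigma)=(0,1)$.

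Put $c(t)=e^{-|t|^\alpha}$. The derivative of the model CF in $\mu$ is purely imaginary. For $t>0$, those in $\sigma$ and $\alpha$ are $-\alpha t^\alpha c(t)$ and $-t^\alpha c(t)\log t$. Define a measure $\Pi$, a number $\tau>0$ and a signed measure $m$ by

$$\mathrm d\Pi=t^{2\alpha}c(t)^2\,\mathrm dW,\qquad\int\log(t/\tau)\,\mathrm d\Pi=0,\qquad\mathrm dm=\frac{t^{-\alpha}\log(t/\tau)\,\mathrm d\Pi}{\int\log^2(y/\tau)\,\mathrm d\Pi(y)}.\tag{2}$$

Orthogonalizing the last derivative against the other two in $L^2(W)$ gives

$$V(\alpha,W)=\operatorname{var}\int\frac{\cos(tX)}{c(t)}\,\mathrm dm(t),\qquad X\sim P_\alpha.\tag{3}$$

The *profile* of $W$ is the measure on $(0,\infty)$ given by

$$\nu(\mathrm dt)=\Big\{\int_{y>t}y^\alpha\,\mathrm dm(y)\Big\}\frac{\mathrm dt}t.$$

As shown in Sect. 6, it is a probability measure. To first order, the estimator is the $\nu$-average of the local slope of $\log(-\log|c_n(t)|)$ against $\log t$.

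**Theorem 1** *Let $\Delta=2-\alpha\downarrow0$ and $\lambda=(4\Delta)^{1/(3\alpha)}$.*

(a) *With the infimum taken over all weights,*

$$\inf_WV(\alpha,W)=\{1+o(1)\}\,2^{7/3}\Delta^{2/3}.\tag{4}$$

*The infimum is the same over weights with an everywhere positive density.*

(b) *The right side of (4) is attained by the dilation by $\lambda$ of the weight with density*

$$w^*(t)=\frac{4t^2-3}{t^2\sqrt{1-t^2}\,\log(4t^2/3)},\qquad\Delta<t<1.$$

(c) *For any weights attaining the right side of (4), the profiles, dilated by $1/\lambda$, converge weakly to*

$$\nu^*(\mathrm dt)=\frac{16}\pi\,t^2\sqrt{1-t^2}\,\mathrm dt,\qquad0<t<1.$$

The weights in (4) may depend on the true parameters. The exponent $2/3$ balances two errors. At frequencies of order $\lambda$, rare large observations contribute a variance of order $\Delta/\lambda^2$, and the kurtosis of the remaining observations contributes one of order $\lambda^4$.

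*Remark 1* The Fisher information satisfies $I_{\alpha\alpha}\sim1/\{4\Delta\log(1/\Delta)\}$, $I_{\sigma\sigma}\to2$ and $I_{\sigma\alpha}=O\{\log\log(1/\Delta)\}$ (Nagaev and Shkol'nik 1988; Matsui 2005, Theorem 4.1), and $\mu$ is orthogonal to $(\sigma,\alpha)$. The greatest efficiency of an ISE estimator of $\alpha$ is therefore

$$\{1+o(1)\}\,\tfrac12(4\Delta)^{1/3}\log(1/\Delta)\longrightarrow0.$$

This convergence is slow, and we make no claim about the size of the loss at moderate $\Delta$.

*Remark 2* Take any regression of $\log(-\log|c_n(t_j)|)$ on $\log t_j$ with an intercept, finitely many fixed frequencies and weights $p_j>0$. By the delta method, its slope has asymptotic variance (3) with $\Pi=\sum_jp_j\delta_{t_j}$. So the lower bound also covers estimators of the Press and Koutrouvelis type.

## 3 Model selection

### 3.1 The problem and the main results

Let $\mathcal S_a=\{e^{-s|t|^a}:s>0\}$ for $1\le a\le2$. Example 2 of Jiménez-Gamero et al. (2016) compares $\mathcal S_2$ with $\mathcal S_1$. We replace $\mathcal S_1$ by $\mathcal S_{\alpha_n}$, where $\Delta_n=2-\alpha_n$ is positive and tends to zero.

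Up to sign, their statistics for separate and for nested models are

$$T_n(a,W)=\inf_{c\in\mathcal S_2}D_W^2(c_n,c)-\inf_{c\in\mathcal S_a}D_W^2(c_n,c),\qquad T_n^+(W)=\sup_{1\le a\le2}T_n(a,W).$$

The studentized version is $S_n(a,W)=\sqrt n\,T_n(a,W)/\hat\sigma_n$. Here $\hat\sigma_n^2$ is the empirical variance of the numbers $2\int(\hat c_a-\hat c_2)(t)\cos(tX_j)\,\mathrm dW(t)$, $1\le j\le n$, and $\hat c_a$ is the fitted member of $\mathcal S_a$.

The lower bound will hold over the following class.

**Assumption 1** A number $B>0$ and an integrable function $\bar w\ge0$ are fixed. The class $\mathcal W$ consists of the weights $W$ for which there is an $\omega=\omega(W)\ge0$ with

$$\mathrm dW\ge\omega\,\mathrm dt\ \text{ on }(B/2,B),\qquad\mathrm dW\le\omega\,\bar w(t)\,\mathrm dt\ \text{ on }(B,\infty).$$

Taking $\omega=0$ shows that $\mathcal W$ contains every weight carried by $(0,B]$. With $\bar w(t)=(B/t)^{3/2}$ for $t>B$, and $B$ large, it also contains the normal, Laplace and Cauchy weights of all bandwidths below any given bound. We state the results for true scale 1. Any other fixed scale reduces to this one by dilating the weights.

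**Theorem 2** *Suppose that Assumption 1 holds and $n^{3/4}\Delta_n\to0$. Then a sample $\mathbf X$ of size $n$ from $P_{\alpha_n}$ and a sample $\mathbf X'$ of size $n$ from $P_2$ can be constructed jointly so that, on an event of probability tending to one,*

$$T_n(a,W;\mathbf X)\le\max\{0,\,T_n(a,W;\mathbf X')\}\qquad\text{for all }a\in[1,2]\text{ and all }W\in\mathcal W.$$

Thus the stable sample gives no more evidence against normality than an exactly normal sample does, for all these weights at once. The next result shows that the rate cannot be improved.

**Theorem 3** *Let $W$ be a weight with finite moments of all orders, and let $W_n$ be its dilation by $n^{-1/8}$. Suppose that $\Delta_n\to0$ and $n^{3/4}\Delta_n\to\infty$.*

(a) *In probability, $S_n(\alpha_n,W_n)\to+\infty$ under $P_{\alpha_n}$ and $S_n(\alpha_n,W_n)\to-\infty$ under $P_2$.*

(b) *The statistic $n^2T_n^+(W_n)$ is bounded in probability under $P_2$ and tends to infinity in probability under $P_{\alpha_n}$.*

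The weights $W_n$ do not depend on $\alpha_n$. If $W$ is normal, Laplace or compactly supported, they all lie in one class $\mathcal W$.

### 3.2 Separate models

For a fixed critical value $z>0$, the CF version of Vuong's rule selects $\mathcal S_{\alpha_n}$ if $S_n(\alpha_n,W)>z$ and selects $\mathcal S_2$ if $S_n(\alpha_n,W)<-z$. Otherwise it makes no selection.

**Corollary 1** *Under the conditions of Theorem 2,*

$$\sup_{W\in\mathcal W}\big\{P_{\alpha_n}(\mathcal S_{\alpha_n}\text{ is selected})+P_2(\mathcal S_2\text{ is selected})\big\}\le1+o(1).$$

*Under the conditions of Theorem 3, both probabilities tend to one for the weight $W_n$.*

Tossing a coin gives the sum 1. So, with the best weight in a class $\mathcal W$, the critical sample size of the rule is of order $\Delta^{-4/3}$.

*Remark 3* Far smaller samples suffice for other rules. Select the stable model when $\max_j|X_j|>3\sqrt{\log n}\,\operatorname{med}_j|X_j|$, and the normal model otherwise. The median tends to $0.95\ldots$ under both $P_2$ and $P_{\alpha_n}$. Under $P_2$ the maximum is asymptotic to $2\sqrt{\log n}$, while Lemma 3 below gives $P_{\alpha_n}(|X_1|>3\sqrt{\log n})\ge\Delta_n/(C\log n)$. Hence this rule is consistent when $n\Delta_n/\log n\to\infty$.

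### 3.3 Nested models

Now regard $\mathcal S_2$ as nested in $\bigcup_{1\le a\le2}\mathcal S_a$. The null value of the index is on the boundary, so we do not rely on a particular null approximation. We allow arbitrary nonrandom critical values, and also a search over weights.

**Corollary 2** *Let $\mathcal W_n\subset\mathcal W$ be countable and let $k_n(W)\ge0$ be nonrandom. Consider the test that rejects normality when $T_n^+(W)>k_n(W)$ for some $W\in\mathcal W_n$. Under the conditions of Theorem 2,*

$$P_{\alpha_n}(\text{reject})\le P_2(\text{reject})+o(1).$$

*Under the conditions of Theorem 3, the test that compares $T_n^+(W_n)$ with its $P_2$-quantile of any fixed order in $(0,1)$ has power tending to one.*

## 4 On the use of negative coefficients

The bound in Theorem 1 is caused by the sign of the weight. Signed weights that filter out unwanted powers of $t$ are familiar in inference for Lévy processes (Belomestny 2010; Reiß 2013). Here the same device removes the kurtosis noise.

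Fix $k\ge1$. The $k$th derivative of $\log x$ does not vanish, so $1,x,\dots,x^{k-1},\log x$ is a Chebyshev system on $(0,\infty)$. Hence there are numbers $b_1,\dots,b_{k+1}$ with

$$\sum_jb_j\log j=1,\qquad\sum_jb_j\,j^{2l}=0\quad(0\le l<k).$$

**Proposition 1** *For each $\lambda>0$, the statistic $\sum_jb_j\log\{-\log|c_n(j\lambda)|\}$ is a consistent and asymptotically normal estimator of $\alpha$. If $(\sigma\lambda)^\alpha=\Delta^{1/(2k+1)}$, its asymptotic variance is $O(\Delta^{2k/(2k+1)})$ as $\Delta\to0$.*

For $k=2$ the order is $\Delta^{4/5}$. Thus, for small $\Delta$, three well-chosen frequencies do better than every ISE estimator.

## 5 Conclusions

For symmetric stable laws near the normal, tuning the weight improves the procedures based on (1) up to a barrier that is polynomially far from what the data allow. For estimation the barrier is $2^{7/3}\Delta^{2/3}$, over all nonnegative weights. For selection it is $\Delta=n^{-3/4}$, with known centre and under Assumption 1.

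We have not treated skewed laws, the CF version of Cox's test, or data-dependent critical values in the nested case. We do not know how far Assumption 1 can be weakened.

## 6 Proofs

### 6.1 Proofs for Sects. 2 and 4

By Jacobi's classical identity, a least squares slope is an average of two-point slopes. In the notation of (2),

$$m=\iint_{t_1<t_2}\frac{t_2^{-\alpha}\delta_{t_2}-t_1^{-\alpha}\delta_{t_1}}{\log(t_2/t_1)}\,\rho(\mathrm dt_1,\mathrm dt_2),\tag{5}$$

where $\rho$ is the probability measure proportional to $\log^2(t_2/t_1)\,\Pi(\mathrm dt_1)\Pi(\mathrm dt_2)$ on $\{t_1<t_2\}$. The mixture converges absolutely against functions of polynomial growth. Therefore $\nu$ is the $\rho$-mixture of the log-uniform laws on $(t_1,t_2)$, and it is a probability measure.

Given $\lambda>0$, put $h=\lambda^\alpha$. Let $\tilde\nu$ be the dilation of $\nu$ by $1/\lambda$, and define a symmetric signed measure $\tilde m$ on $\mathbb R$ by

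$$\int\phi\,\mathrm d\tilde m=\frac h2\int\{\phi(t/\lambda)+\phi(-t/\lambda)\}\,\mathrm dm(t).$$

Write $\mathcal L\phi(t)=t\{t^{-\alpha}\phi(t)\}'$ for $t>0$. By (5), every even $C^1$ function $\phi$ of polynomial growth with $\mathcal L\phi\ge0$ satisfies

$$\int\phi\,\mathrm d\tilde m=\int\mathcal L\phi\,\mathrm d\tilde\nu.\tag{6}$$

Finally, let

$$A(t,y)=|t|^\alpha+|y|^\alpha-|t-y|^\alpha,\qquad Q_k=\iint A^k\,\mathrm d\tilde m\,\mathrm d\tilde m.$$

**Lemma 1** *Let $5/3\le\alpha<2$.*

(a) *We have $V(\alpha,W)=\sum_{k\ge1}h^{k-2}Q_k/k!$, and every $Q_k$ is nonnegative.*

(b) *We have $Q_1=\iint K_\alpha\,\mathrm d\tilde\nu\,\mathrm d\tilde\nu$, where*

$$K_\alpha(t,y)=\tfrac12\alpha(\alpha-1)(ty)^{1-\alpha}\{|t-y|^{-\Delta}-(t+y)^{-\Delta}\}.$$

(c) *There are functions $L_\alpha\ge0$, not depending on $W$, such that $Q_4\ge(\int L_\alpha\,\mathrm d\tilde\nu)^2$. They satisfy $L_\alpha(t)\ge t$ for $t\ge1$, and $L_\alpha(t)\to8t^2$ locally uniformly on $(0,\infty)$ as $\alpha\uparrow2$.*

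*Proof* (a) The covariance of $e^{\mathrm itX}/c(t)$ and $e^{\mathrm iyX}/c(y)$ is $e^{A(t,y)}-1$. Insert this in (3), expand the exponential, and use the homogeneity of $A$. The series converges absolutely because $|A(t,y)|\le|t|^\alpha+|y|^\alpha$ and $\int c^{-1}\,\mathrm d|m|<\infty$. The kernel $A$ is the covariance of a fractional Brownian motion $(B_t)$. By the Schur product theorem, its powers are positive semidefinite.

(b) For $t,y>0$, the symmetrization of $A$ is $t^\alpha+y^\alpha+H(t,y)$, where $H=-\{(t+y)^\alpha+|t-y|^\alpha\}/2$. Apply $\mathcal L$ in both variables. The first two terms vanish. Euler's identity for homogeneous functions, used twice, gives

$$\mathcal L_t\mathcal L_yH=(ty)^{1-\alpha}\,\partial_t\partial_yH=K_\alpha.$$

The first derivatives of $H$ are locally absolutely continuous, since $\alpha>1$. So the bilinear form of the assertion holds for each pair of two-point measures in (5). As $K_\alpha\ge0$, integration with respect to $\rho\otimes\rho$ gives the claim.

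(c) The covariance of $B_t$ with the standardized increment $B_1-B_{-1}$ is

$$F(t)=2^{-(\alpha+1)/2}\,(|t+1|^\alpha-|t-1|^\alpha).$$

Thus $A(t,y)-F(t)F(y)$ is positive semidefinite. By the binomial formula, so is $A(t,y)^4-F(t)^4F(y)^4$. Hence $Q_4\ge(\int F^4\,\mathrm d\tilde m)^2$. Put

$$L_\alpha=\mathcal L(F^4)=t^{-\alpha}F^4\,(4tF'/F-\alpha).$$

On $[0,1]$, the derivative $F'$ decreases from $F'(0)$ to $2^{-\Delta}F'(0)$. So $\alpha-1\le2^{-\Delta}\le tF'/F\le1$ there. Since $F(t)=t^\alpha F(1/t)$, the bound $tF'/F\ge\alpha-1$ holds for all $t>0$. It follows that $L_\alpha\ge0$, and (6) applies.

For $t\ge1$ we get $F(t)\ge F(1)t^{\alpha-1}\ge t^{\alpha-1}$, so $L_\alpha(t)\ge(3\alpha-4)t^{3\alpha-4}\ge t$. The limit follows because $F(t)\to\sqrt2\,t$ in $C^1$ on compact sets. □

The limit of $K_\alpha/\Delta$ is

$$K(t,y)=\frac1{ty}\log\frac{t+y}{|t-y|}.$$

For probability measures on $(0,\infty)$, define

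$$J(\nu,\nu')=\iint\Big\{\frac14K(t,y)+\frac83t^2y^2\Big\}\,\nu(\mathrm dt)\,\nu'(\mathrm dy).$$

We minimize this energy by the usual method of potential theory (Saff and Totik 1997).

**Lemma 2** *We have $J(\nu,\nu)\ge2$, with equality only for $\nu=\nu^*$. Moreover, $\int t^2\,\mathrm d\nu^*=1/2$ and $\iint K\,\mathrm d\nu^*\mathrm d\nu^*=16/3$.*

*Proof* The second moment is a beta integral. For $t>0$ put

$$\Psi(t)=t\int K(t,y)\,\nu^*(\mathrm dy)=-\frac{16}\pi\int_{-1}^1y\sqrt{1-y^2}\,\log|t-y|\,\mathrm dy.$$

The Hilbert transform of the semicircle is

$$\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sqrt{1-y^2}}{t-y}\,\mathrm dy=t-(t^2-1)_+^{1/2},\qquad t>0.$$

It gives $\Psi'(t)=8-16t^2+16t(t^2-1)_+^{1/2}$. Since $\Psi(0)=0$,

$$\int K(t,y)\,\nu^*(\mathrm dy)=8-\frac{16}3t^2+\frac{16}{3t}(t^2-1)_+^{3/2}.$$

This yields the value $16/3$, and also

$$J(\nu,\nu^*)=2+\int\frac4{3t}(t^2-1)_+^{3/2}\,\mathrm d\nu\ge2=J(\nu^*,\nu^*).$$

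By Frullani's formula and the series for $\sinh$,

$$K(t,y)=\sum_{k\text{ odd}}\int_0^\infty\frac{(2x)^k}{k!}\,\big(t^{k-1}e^{-xt^2}\big)\big(y^{k-1}e^{-xy^2}\big)\,\frac{\mathrm dx}x.$$

So $J$ is positive semidefinite on differences of measures of finite energy. If $J(\nu,\nu)<\infty$, then

$$J(\nu,\nu)=J(\nu-\nu^*,\nu-\nu^*)+2J(\nu,\nu^*)-2\ge2.$$

In case of equality, the term $k=1$ shows that $\int e^{-xt^2}\,\mathrm d(\nu-\nu^*)=0$ for all $x>0$. Hence $\nu=\nu^*$. □

*Proof of Theorem 1* Here $h^3=4\Delta$, and $2^{7/3}\Delta^{2/3}=2h^2$.

*Lower bound.* Take any sequence $\alpha\uparrow2$ and any weights such that $V/h^2$ has a finite limit $v$. By Lemma 1,

$$\frac V{h^2}\ge\frac14\iint\frac{K_\alpha}\Delta\,\mathrm d\tilde\nu\,\mathrm d\tilde\nu+\frac1{24}\Big(\int L_\alpha\,\mathrm d\tilde\nu\Big)^2.\tag{7}$$

The inequality $e^x-1\ge x$ gives

$$\frac{K_\alpha(t,y)}\Delta\ge\frac{\alpha(\alpha-1)}2\Big(\frac{ty}{t+y}\Big)^{\Delta}K(t,y).\tag{8}$$

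The second term of (7) shows that $\tilde\nu([M,\infty))\le C/M$ for $M\ge1$. For $t,y\in I_k=(2^{-k-1},2^{-k}]$ with $k\ge0$, the right side of (8) is at least $2^k/C$. So the first term of (7) shows that $\tilde\nu(I_k)\le C2^{-k/2}$.

The measures $\tilde\nu$ are therefore tight in $(0,\infty)$. Let $\nu_0$ be a weak limit point. The kernel $K$ is nonnegative and lower semicontinuous, and its coefficient in (8) tends to one locally uniformly. Together with Lemma 1(c), this gives $v\ge J(\nu_0,\nu_0)$. By Lemma 2, $v\ge2$, and $v=2$ forces $\nu_0=\nu^*$. This proves the lower bound in (a), and also (c).

*Upper bound.* Take the weight in (b). The dilation of $\Pi$ by $1/\lambda$ has density proportional to $t^{2\alpha}e^{-2ht^\alpha}w^*(t)$ on $(\Delta,1)$. On this interval $t^{-\Delta}\to1$ uniformly, and

$$0<w^*(t)\le\frac C{t^2\sqrt{1-t}\,(1+|\log t|)},\qquad t^4w^*(t)\log\frac{4t^2}3=-\frac{\mathrm d}{\mathrm dt}\Big(t^3\sqrt{1-t^2}\Big).$$

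By dominated convergence, $\tau/\lambda\to\sqrt3/2$. The same bounds show that $\tilde m$ is carried by $[-1,1]$ and has bounded total variation. The density of $\tilde\nu$, which equals $-t^{-1}\int_{|y|\le t}|y|^\alpha\,\mathrm d\tilde m$, is at most $Ct^2$ and converges pointwise to that of $\nu^*$.

For small $\Delta$ we have $K_\alpha/\Delta\le C(ty)^{-1}|t-y|^{-1/2}$ on $(0,1)^2$. Hence $Q_1/\Delta\to16/3$.

On $[-1,1]^2$ we have $A=2ty+O(\Delta)$ and $|A|\le2$. The odd moments of $\tilde m$ vanish. By (6),

$$\int t^2\,\mathrm d\tilde m=O(\Delta),\qquad\int t^4\,\mathrm d\tilde m=(4-\alpha)\int t^{4-\alpha}\,\mathrm d\tilde\nu\to1.$$

Thus $Q_2$ and $Q_3$ are $O(\Delta)$, $Q_4\to16$, and $Q_k\le C2^k$ for all $k$. Lemma 1(a) now gives

$$V=\Big\{\frac{16}3+o(1)\Big\}\frac\Delta h+\Big\{\frac23+o(1)\Big\}h^2+O(\Delta)=\{2+o(1)\}h^2.$$

Finally, for fixed $\alpha$, formulas (2) and (3) involve $W$ only through integrals of bounded continuous functions. So $V(\alpha,\cdot)$ is weakly continuous, and restricting to positive densities does not change its infimum. □

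*Proof of Proposition 1* Consistency and asymptotic normality follow from the delta method. Take $\sigma=1$. The asymptotic variance is then the series in Lemma 1(a), with $\tilde m$ the symmetrization of $\sum_jb_jj^{-\alpha}\delta_j$. The moments of $\tilde m$ of orders $1,\dots,2k+1$ are $O(\Delta)$, and $A=2ty+O(\Delta)$ on its support. So $Q_l=O(\Delta)$ for $l\le2k+1$, while $Q_l\le C^l$ for all $l$. The variance is therefore $O(\Delta/h+h^{2k})$, with $h=\Delta^{1/(2k+1)}$. □

### 6.2 Proof of Theorem 2

We compare the stable sample with a nearly normal sample whose excess kurtosis is too small to detect. The first lemma is a simple version of estimates of Nagaev and Shkol'nik (1988), proved by their device of rotating the contour.

**Lemma 3** *There are constants $C$ and $x_0$ such that, for $3/2\le\alpha\le2$,*

$$|f_\alpha(x)-f_2(x)|\le C\Delta(1+|x|)^{-1-\alpha}\ \text{ for all }x,\qquad f_\alpha(x)\ge C^{-1}\Delta|x|^{-1-\alpha}\ \text{ for }|x|\ge x_0.$$

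*Proof* Fourier inversion gives $|f_\alpha-f_2|\le C\Delta$. For $x\ge1$, move the inversion integral to the ray $z=re^{\mathrm i\pi/8}$:

$$f_\alpha(x)-f_2(x)=\frac1\pi\operatorname{Re}\int e^{\mathrm ixz}\big(e^{-z^\alpha}-e^{-z^2}\big)\,\mathrm dz.$$

On this ray, $|\partial_a(e^{-z^a}+z^a)|\le r^{2a}|\log z|\le C(r^{5/2}+r^5)$ for $3/2\le a\le2$. Replacing $e^{-z^\alpha}-e^{-z^2}$ by $z^2-z^\alpha$ therefore gives

$$f_\alpha(x)-f_2(x)=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\Delta/2)\,x^{-1-\alpha}+O(\Delta x^{-7/2}).$$

Both claims follow. □

Fix $\varepsilon\in(0,1)$. For large $n$, the function $f_2+\varepsilon n^{-1/2}f_2^{(4)}$ is a density, because $f_2^{(4)}/f_2$ is a quartic polynomial that is bounded below. Its CF is $(1+\varepsilon n^{-1/2}t^4)e^{-t^2}$.

Let $(X_j,Y_j,N_j)$, $1\le j\le n$, be independent and identically distributed triples in which $X_j\sim P_{\alpha_n}$, $Y_j$ has this density, and $N_j\sim P_2$. Choose them so that $(X_j,N_j)$ and $(Y_j,N_j)$ are maximal couplings. Let $u_1$, $u_2$ and $u_0$ be the real parts of the ECFs of $\mathbf X$, $\mathbf Y$ and $\mathbf N$, respectively. Put $Z_i(t)=\sqrt n\{u_i(t)-e^{-t^2}\}$.

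**Lemma 4** *Suppose that $n^{3/4}\Delta_n\to0$. Then $\sup_tE|Z_i(t)|\le C$. For every $M$, in the norm of $C^4[0,M]$,*

$$Z_i=O_P(1),\qquad Z_2-Z_1=\varepsilon t^4e^{-t^2}+o_P(1).$$

*Proof* The variance of $Z_i(t)$ is at most one and its mean is bounded, which gives the first claim.

The derivatives of $Z_0$ up to order five have mean zero and bounded variance. Those of $Z_2-Z_0-\varepsilon t^4e^{-t^2}$ have mean zero and variance at most

$$C\,E\{(1+Y_1^{10}+N_1^{10})\,1_{Y_1\ne N_1}\}=O(n^{-1/2}).$$

By Sobolev's inequality, these two processes are $O_P(1)$ and $o_P(1)$, respectively, in $C^4[0,M]$.

Next,

$$\|Z_1-Z_0\|_{C^4[0,M]}\le Cn^{-1/2}\sum_{j:X_j\ne N_j}(1+X_j^4+N_j^4).$$

On $\{X_j\ne N_j\}$, each of $X_j$ and $N_j$ has a subdensity bounded by $|f_{\alpha_n}-f_2|$. By Lemma 3, the probability that some $|X_j|$ or $|N_j|$ in the sum exceeds $n^{1/8}$ is at most $Cn\Delta_nn^{-\alpha_n/8}$. The other terms contribute an expectation of at most $Cn^{1/2}\Delta_nn^{(4-\alpha_n)/8}$. Both bounds equal $Cn^{3/4}\Delta_nn^{\Delta_n/8}$, which tends to zero. □

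The last lemma contains the monotonicity property. For $s\in[1/2,2]$, $\kappa>0$ and $\delta\in[0,1]$, put

$$g(t)=st^2e^{-st^2},\qquad d(t)=e^{-st^2}-e^{-s\kappa t^{2-\delta}},\qquad\eta=d/g.$$

Let $\kappa_0=2\max(1,B)$, $t_1=2B/3$ and $t_2=5B/6$.

**Lemma 5** *The function $\eta$ is nonincreasing on $(0,\infty)$. Uniformly in $s$, $\delta$ and $\kappa\le\kappa_0$:*

(a) *on $(0,M]$, $|\partial_s\phi|\le C_M|\phi|$ for $\phi=g$, $\eta$ and $\eta'$;*

(b) $\sup_{t>0}|d(t)-\eta(t_1)g(t)|\le C\{\eta(t_1)-\eta(t_2)\}$;

(c) $\sup_{t>0}|\partial_s\{d(t)^2\}|\le C\int_{B/2}^Bd(t)^2\,\mathrm dt$.

*Proof* With $b=b(t)=\kappa t^{-\delta}-1$,

$$\eta=\int_0^be^{-st^2x}\,\mathrm dx,\qquad-\eta'=2st\int_0^bxe^{-st^2x}\,\mathrm dx+\delta\kappa t^{-\delta-1}e^{-st^2b}.\tag{9}$$

Both terms of $-\eta'$ are nonnegative, whatever the sign of $b$. Since $t^2|b|$ is bounded on $(0,M]$, part (a) follows from (9).

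On $[B/2,B]$, the function $b$ is bounded, so

$$|d|\ge|b|/C,\qquad-\eta'\ge(b^2+\delta\kappa)/C.\tag{10}$$

Choose $\kappa_1>0$ so small that $b\le-1/2$ on $[B/2,B]$ whenever $\kappa\le\kappa_1$. For such $\kappa$, the right sides of (b) and (c) are bounded away from zero and the left sides are bounded.

For $\kappa_1\le\kappa\le\kappa_0$, Taylor's formula gives, uniformly in $t>0$,

$$d=(\kappa-1)g+O\{\delta+(\kappa-1)^2\},\qquad|d|+|\partial_sd|\le C(\delta+|\kappa-1|).$$

So the left side of (b) is at most $C\{\delta+(\kappa-1)^2\}$. On $[B/2,B]$ we have $(\kappa-1)^2\le2b^2+C\delta$, and (10) gives (b).

On the same interval, $|b|\ge|\log\kappa-\delta\log t|/C$. As $1$ and $\log t$ are linearly independent, (10) gives $\int_{B/2}^Bd^2\,\mathrm dt\ge(\delta+|\kappa-1|)^2/C$. This proves (c). □

*Proof of Theorem 2* Throughout, $i\in\{1,2\}$. All $O_P$ and $o_P$ terms are bounded by random variables of that order which do not depend on $W\in\mathcal W$, $\kappa$, $\delta$ or $t$.

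*Step 1: the fitted normal laws.* Put $e_s=e^{-st^2}-e^{-t^2}$, $\zeta=\min(1,|s-1|)$ and $v=\int_{(0,B]}t^4\,\mathrm dW$. Assumption 1 gives $v>0$ and $\omega\le Cv$.

On $(0,B]$ we have $|e_s|\ge\zeta t^2/C$, so $\zeta^2v\le C\|e_s\|^2$. There we also have $|Z_i|\le O_P(1)t^2$, because $Z_i$ is even and vanishes at zero. On $(B,\infty)$ we have $|e_s|\le C\zeta$, and $\int|Z_i|\bar w\,\mathrm dt=O_P(1)$. Hence, for all $s\ne1$,

$$|\langle Z_i,e_s\rangle|\le O_P(1)\big(\sqrt v\,\|e_s\|+\omega\zeta\big)\le O_P(1)\,\|e_s\|^2/\zeta.$$

Now

$$\|u_i-e^{-st^2}\|^2-\|u_i-e^{-t^2}\|^2=\|e_s\|^2-2n^{-1/2}\langle Z_i,e_s\rangle.$$

So, with probability tending to one, the minimum over $s>0$ is attained at some $s_i=1+O_P(n^{-1/2})$.

Let $g_i$, $d_i$ and $\eta_i$ be the functions of Lemma 5 at $s=s_i$, and put $r_i=e^{-s_it^2}-u_i$. The first-order condition is

$$\langle r_i,g_i\rangle=0.\tag{11}$$

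*Step 2: the residuals.* Put

$$R_i=\frac{\sqrt n\,r_i}{g_i}=\sqrt n\,\frac{1-e^{(s_i-1)t^2}}{s_it^2}-\frac{Z_i(t)e^{s_it^2}}{s_it^2}.$$

For fixed $M\ge B$, the first term has derivative $O_P(n^{-1/2})t$ on $(0,M]$.

If $\phi$ is even, $C^4$ and zero at the origin, then $\phi(t)/t^2=\int_0^1(1-x)\phi''(xt)\,\mathrm dx$. Hence $|(\phi/t^2)'|\le t\sup_{[0,M]}|\phi^{(4)}|$ on $(0,M]$. Lemma 4 now gives

$$R_i'(t)=O_P(1)\,t,\qquad R_2'(t)-R_1'(t)=-\{2\varepsilon+o_P(1)\}\,t,\qquad0<t\le M.\tag{12}$$

For all $t$ we have $\sqrt n|r_i|\le|Z_i|+C\sqrt n|s_i-1|$. So there are random variables $\chi_{n,M}=O_P(1)$, not depending on $W$, such that for every $x>0$

$$\sqrt n\int_{t>M}|r_i|\,\mathrm dW\le\omega\chi_{n,M},\qquad\lim_{M\to\infty}\limsup_nP(\chi_{n,M}>x)=0.\tag{13}$$

*Step 3: reduction to bounded $\kappa$.* Put $G_i=2\langle r_i,d_i\rangle-\|d_i\|^2$. Then $T_n(2-\delta,W)$ equals $\sup_\kappa G_1$ for the sample $\mathbf X$, and $\sup_\kappa G_2$ for $\mathbf Y$. We shall show that, with probability tending to one,

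$$G_1>0\ \Longrightarrow\ G_2\ge G_1\qquad\text{for all }W,\ \kappa,\ \delta.\tag{14}$$

Suppose that $\kappa>\kappa_0$. On $(0,B]$ we then have $b\ge1$, so $d_1\ge t^2/C$ by (9), while $|r_1|\le o_P(1)t^2$. Also $|d_1|\le1$ and $\omega\le Cv\le C\|d_1\|^2$. With (13) for $M=B$, this gives $|\langle r_1,d_1\rangle|\le o_P(1)\|d_1\|^2$. So $G_1<0$ for all such $\kappa$, with probability tending to one. From now on $\kappa\le\kappa_0$.

*Step 4: high frequencies.* Let $\Pi_i$ be the restriction of $g_i^2\,\mathrm dW$ to $(0,M]$, and let $\bar\eta_i$ be the mean of $\eta_i$ under the normalized $\Pi_i$. Define

$$[\phi]_i=\int\phi\,(\eta_i-\bar\eta_i)\,\mathrm d\Pi_i=\frac{\iint_{t<y}\{\phi(t)-\phi(y)\}\{\eta_i(t)-\eta_i(y)\}\,\Pi_i(\mathrm dt)\Pi_i(\mathrm dy)}{\Pi_i((0,M])},\tag{15}$$

and put $\Gamma_i=[-t^2]_i$. By (11),

$$\sqrt n\,\langle r_i,d_i\rangle=[R_i]_i+\sqrt n\int_{t>M}r_i\,(d_i-\bar\eta_ig_i)\,\mathrm dW.\tag{16}$$

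Choose $t_0$ with $\eta_i(t_0)=\bar\eta_i$. Since $\eta_i$ is nonincreasing,

$$\Gamma_i=\int|t^2-t_0^2|\,|\eta_i-\bar\eta_i|\,\mathrm d\Pi_i\ge0.$$

For $k=1,2$, monotonicity also gives $|\eta_i-\bar\eta_i|\ge|\eta_i(t_k)-\bar\eta_i|$ on one of the two intervals of length $B/6$ adjacent to $t_k$. On that interval $\mathrm d\Pi_i\ge C^{-1}\omega\,\mathrm dt$, and the Lebesgue integral of $|t^2-t_0^2|$ is at least $1/C$, whatever $t_0$ is. Hence $\omega|\eta_i(t_k)-\bar\eta_i|\le C\Gamma_i$. By Lemma 5(b),

$$\omega\sup_{t>0}|d_i-\bar\eta_ig_i|\le C\Gamma_i,$$

with $C$ independent of $M$. So the last term in (16) is at most $C\chi_{n,M}\Gamma_i$ in absolute value.

Given $\gamma>0$, use (13) to fix $M$ so that $C\chi_{n,M}\le\varepsilon/8$ with probability at least $1-\gamma$ for all large $n$. We work on this event.

*Step 5: comparison.* We have $s_2-s_1=o_P(1)$. By Lemma 5(a), passing from $i=1$ to $i=2$ changes the measure $\Pi_i$ and the increments of $\eta_i$ by factors $1+o_P(1)$. All these increments have the same sign. So (12) and (15) give

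$$\Gamma_2=\{1+o_P(1)\}\Gamma_1,\qquad|[R_1]_1|\le O_P(1)\Gamma_1,$$

$$[R_1]_2=[R_1]_1+o_P(1)\Gamma_1,\qquad[R_2-R_1]_2=\{\varepsilon+o_P(1)\}\Gamma_2.$$

Substituting in (16), we obtain

$$\sqrt n\,\{\langle r_2,d_2\rangle-\langle r_1,d_1\rangle\}\ge\{3\varepsilon/4-o_P(1)\}\Gamma_1,\qquad\sqrt n\,|\langle r_1,d_1\rangle|\le O_P(1)\Gamma_1.\tag{17}$$

Next, $|\partial_s\|d\|^2|\le C\|d\|^2$. This follows from Lemma 5(a) on $(0,B]$, and from Lemma 5(c) and Assumption 1 on $(B,\infty)$. Hence $\|d_2\|^2=\{1+o_P(1)\}\|d_1\|^2$.

If $G_1>0$, then $\sqrt n\|d_1\|^2<2\sqrt n\langle r_1,d_1\rangle\le O_P(1)\Gamma_1$. Together with (17), this gives

$$\sqrt n\,(G_2-G_1)\ge\{3\varepsilon/2-o_P(1)\}\Gamma_1.$$

Since $\gamma$ is arbitrary, (14) follows. This proves the assertion of the theorem with $\mathbf Y$ in place of $\mathbf X'$.

*Step 6: an exactly normal sample.* The $\chi^2$ divergence of the law of $Y_1$ from $P_2$ is $3\varepsilon^2/(2n)$. So the total variation distance between the law of $\mathbf Y$ and $P_2^{\otimes n}$ is at most $(e^{3\varepsilon^2/2}-1)^{1/2}\le2\varepsilon$. We can therefore construct $\mathbf X'\sim P_2^{\otimes n}$ with $P(\mathbf X'\ne\mathbf Y)\le2\varepsilon$. Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ completes the proof. □

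### 6.3 Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3* Write $\Delta=\Delta_n$ and $\lambda=n^{-1/8}$. Let $\beta\in\{2,\alpha_n\}$ be the true index and $\beta'$ the other one. Put $h=\lambda^\beta$ and

$$U_j(t)=\frac{1-\cos(\lambda tX_j)}h,\qquad\phi_{s,a}(t)=\frac{1-e^{-hst^a}}h,\qquad\dot\phi_{s,a}=\partial_s\phi_{s,a}=t^ae^{-hst^a}.$$

Norms refer to the fixed weight $W$, and bars denote sample means. After reparametrizing the scales,

$$h^{-2}T_n(a,W_n)=\inf_s\|\bar U-\phi_{s,2}\|^2-\inf_s\|\bar U-\phi_{s,a}\|^2.$$

We first bound the noise. Decompose

$$U_j=\phi_{1,\beta}+\xi_j\dot\phi_{1,\beta}+e_j,$$

with the scalar $\xi_j$ chosen so that $e_j(1)=0$. Both $\xi_j$ and $e_j$ have mean zero. Let $m_t$ be the symmetrization of $\delta_t-t^\beta\delta_1$, and take the kernel $A$ with index $\beta$. As in Lemma 1(a),

$$E\,e_j(t)^2=h^{-2}e^{-2ht^\beta}\iint(e^{hA}-1)\,\mathrm dm_t\,\mathrm dm_t.$$

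Expand the exponential to third order. Up to factors polynomial in $t$, we have $A(x,y)=2xy+O(2-\beta)$ on the support and $\int y^2\,\mathrm dm_t=O(2-\beta)$. The odd moments of $m_t$ vanish. So the first three terms of the double integral are at most $(2-\beta)h$ times a polynomial in $t$. Since $e^{h|A|-2ht^\beta}\le e^2$ on the support, the remainder, multiplied by $e^{-2ht^\beta}$, is at most $h^4$ times a polynomial. Therefore

$$n^{-1}E\|e_j\|^2\le C\epsilon_n^2,\qquad\text{where }\epsilon_n^2=n^{-1}\{(2-\beta)/h+h^2\}.$$

The same argument, expanding to first order, gives $n^{-1}E\xi_j^2\le C(\epsilon_n^2+n^{-1})$.

We have $n^{-1/4}\le h\le n^{-1/4+\Delta/8}$. Treating the cases $\Delta\le1/\log n$ and $\Delta>1/\log n$ separately, we find $n^{-3/4}\le\epsilon_n=o(\Delta)$. By Taylor's formula,

$$\|\bar U-\phi_{1+\bar\xi,\beta}\|\le\|\bar e\|+O_P(\bar\xi^{\,2})=O_P(\epsilon_n).\tag{18}$$

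We next separate the two models. As $h\to0$, the $L^2(W)$-valued map $(s,a)\mapsto\phi_{s,a}$ converges to $st^a$ in $C^1$ near $(1,2)$. The partial derivatives of the limit at $(1,2)$ are $t^2$ and $t^2\log t$, which are linearly independent in $L^2(W)$. So, for large $n$, for $s$ close to 1 and for $a,a'\in\{2,\alpha_n\}$,

$$\|\phi_{s,a}-\phi_{s',a'}\|\ge C^{-1}\min\{1,\,|s-s'|+|a-a'|\}.\tag{19}$$

This holds first for $s'$ in a fixed neighbourhood of 1, and then for all $s'>0$ because $\phi_{s',a'}$ is increasing in $s'$.

By (18) and (19), with probability tending to one the minimizing scales $\hat s$ and $\hat s'$ for the indices $\beta$ and $\beta'$ exist, and both equal $1+\bar\xi+O_P(\Delta)$. The residuals $r=\bar U-\phi_{\hat s,\beta}$ and $r'=\bar U-\phi_{\hat s',\beta'}$ then satisfy

$$\|r\|=O_P(\epsilon_n),\qquad\Delta/C\le\|r'\|\le C\Delta.$$

Hence, with probability tending to one, $T_n(\alpha_n,W_n)$ has the correct sign and

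$$|T_n(\alpha_n,W_n)|\ge h^2\Delta^2/C.\tag{20}$$

It remains to bound $\hat\sigma_n$, which is the empirical standard deviation of the numbers $2h^2\langle r'-r,U_j\rangle$. The residuals $r$ and $r'$ are orthogonal to $\dot\phi_{\hat s,\beta}$ and $\dot\phi_{\hat s',\beta'}$, respectively. Both of these functions lie within $O_P(\Delta+n^{-1/2})$ of $\dot\phi_{1,\beta}$. Thus

$$\begin{aligned}\frac{\hat\sigma_n}{2h^2\sqrt n}&\le|\langle r'-r,\dot\phi_{1,\beta}\rangle|\Big(n^{-2}\sum_j\xi_j^2\Big)^{1/2}+\|r'-r\|\Big(n^{-2}\sum_j\|e_j\|^2\Big)^{1/2}\\&=O_P\{\Delta(\Delta+n^{-1/2})^2+\Delta\epsilon_n\}=o_P(\Delta^2).\end{aligned}$$

With (20), this proves (a).

Under $P_2$ we have $0\le T_n^+(W_n)\le h^2\|r\|^2=O_P(n^{-2})$. Under $P_{\alpha_n}$, (20) gives $n^2T_n^+(W_n)\ge n^{3/2}\Delta^2/C\to\infty$ with probability tending to one. This proves (b). □

*Proof of Corollaries 1 and 2* The rule of Sect. 3.2 selects $\mathcal S_{\alpha_n}$ only if $T_n(\alpha_n,W)>0$, and $\mathcal S_2$ only if $T_n(\alpha_n,W)<0$. By Theorem 2,

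$$P_{\alpha_n}\{T_n(\alpha_n,W)>0\}\le P_2\{T_n(\alpha_n,W)>0\}+o(1),$$

uniformly in $W\in\mathcal W$. This gives the bound in Corollary 1. On the event of Theorem 2 we also have $T_n^+(W;\mathbf X)\le T_n^+(W;\mathbf X')$ for all $W\in\mathcal W$, which gives the bound in Corollary 2. The remaining claims follow from Theorem 3. □
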